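\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Simplex Bound for the Mixed Entropy Inequality,\\ Sharp in the Plane at Every Gaussian Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be a discrete random vector in $\R^d$ whose values are at distance at least one from each other, and let $X$ be independent isotropic Gaussian noise, or a scale mixture of such noises. In every dimension we bound the deficit $H(Z)+h(X)-h(X+Z)$ in terms of the entropy of Brownian motion reflected in a regular simplex. For strong noise the result reduces to Rogers' bound on sphere packings. It is sharp on the line and in the plane for every such $X$. In particular, at every noise level the supremum of the deficit over planar constellations is that of the hexagonal lattice. For Gaussian noise we also show that nearly extremal planar constellations are locally hexagonal, and that the bound is not sharp when $d\ge3$.
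\end{abstract}

\section{Introduction}
A discrete quantity $Z$ observed in independent Gaussian noise $X$ produces a Gaussian mixture. The values of $Z$ may be the points of a signal constellation or the wells of a physical memory. In either case one is interested in the deficit in the inequality $h(X+Z)\le H(Z)+h(X)$,
\[
\delta(X,Z)=H(Z)+h(X)-h(X+Z)=H(Z\mid X+Z).
\]
For a constellation it is the rate lost to noise, and for a memory it is the correction to Landauer's erasure cost caused by overlapping wells. How large can it be, if we know only the noise and the minimum distance between the values of $Z$?

Melbourne, Talukdar, Bhaban and Salapaka \cite{MTBS} treated integer valued $Z$. Their general estimate can be written as $\delta(X,Z)\le h(X)-h(X\bmod\Z)$, and they deduced decay of order $e^{-1/8\sigma^2}$, up to powers of the standard deviation $\sigma$. They proposed general supports and log-concave noise for further study, and with Madiman they obtained tail bounds on the deficit in $\R^d$ \cite{MTBMS}. Other estimates come from the dithering argument of Ozarow and Wyner \cite{OW,DGPS} and from pairwise divergences \cite{KT}. For the weak noise exponent see \cite{GST}.

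On the line the Gaussian question has an exact answer. A set with minimum distance at least one can be contracted injectively into $\Z$, and contractions do not increase $h(X+Z)$ by a theorem of Aishwarya and Li \cite{AL}. So the estimate of \cite{MTBS} extends to all such sets. This argument fails in the plane, the setting of complex signalling, because even the corners of a unit square cannot be contracted injectively into the hexagonal lattice. Moreover, an answer valid at all noise levels must contain the solution of the packing problem. The optimality theorems for lattices in \cite{Mont,CKMRV,OAI} minimize a pair energy at fixed density, whereas here a nonlinear functional is maximized at fixed minimum distance. We know of no earlier exact answer, valid at all noise levels, in any dimension above one.

\subsection{Contribution}
Let $\Omega\subset\R^d$ be a regular simplex with unit edges, and let $\omega$ be the fraction of the full solid angle that it occupies at a vertex. Let $W$ be the position at time $\sigma^2$ of Brownian motion reflected in $\Omega$ and started at a uniformly chosen vertex. If $X\sim\mathcal N(0,\sigma^2I_d)$ and the values of $Z$ are at distance at least one from each other, we prove that
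\begin{equation}\label{eq:intro}
h(X+Z)\ \ge\ H(Z)+h(W)-\ln\big((d+1)\omega\big).
\end{equation}
In the plane this yields the exact formula
\begin{equation}\label{eq:plane}
\sup_Z\delta(X,Z)=h(X)-h(X\bmod\Lambda)\qquad\text{for every }\sigma>0,
\end{equation}
where $\Lambda$ is the hexagonal lattice with minimum distance one. Thus \eqref{eq:plane} is the best bound of Ozarow--Wyner type, in terms of minimum distance and noise level, for the complex Gaussian channel. Both statements extend to Gaussian scale mixtures. These include the log-concave densities proportional to $e^{-c|x|^p}$ with $1\le p\le2$. As $\sigma\to\infty$, \eqref{eq:intro} gives the simplex bound of Rogers \cite{Rogers}.

The proof folds $\R^d$ into $\Omega$ by a map adapted to the support of $Z$, so that certain monotone solutions of the heat equation pull back to supersolutions. Comparison of heat kernels by transplantation is the method of Cheeger and Yau \cite{CY}, and we use Edelsbrunner's decomposition of a union of balls \cite{Edel}. Our monotonicity lemma is in the spirit of Ba\~nuelos and Burdzy \cite{BB}. Its projection of a derivative at each new facet appears, for translations, in \cite{Andres}. The new ingredients are the folding map and an invariant cone of infinitesimal rigid motions.

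\subsection{Organization}
Section II fixes notation and gives a general estimate. Section III proves the simplex bound, and Section IV determines when it is sharp. Sections V and VI contain conclusions and open questions.

\section{Background}
\begin{defn}
A set $C\subset\R^d$ is \emph{separated} if distinct points of $C$ are at distance at least one. A \emph{Gaussian scale mixture} is a random vector $X=\sqrt V G$, where $G$ is standard Gaussian in $\R^d$ and $V>0$ is independent of $G$. Its density is $f=\E\gamma_V$, where $\gamma_t$ is the density of $\mathcal N(0,tI_d)$.
\end{defn}
Throughout, $X$ and $Z$ are independent, and $h(X)$ and $H(Z)$ are finite and measured in nats. The next lemma is the general estimate of \cite{MTBS}, stated for an arbitrary support.

\begin{lem}\label{lem:general}
Let $Z$ take values in a separated set $C$, and put $\rho(y)=\sum_{z\in C}f(y-z)$. Then
\[
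\delta(X,Z)\le\E\ln\frac{\rho(X+Z)}{f(X)},
\]
with equality if $C$ is finite and $Z$ is uniform on $C$.
\end{lem}
\begin{proof}
The right side is the expected logarithmic loss of the conditional law $z\mapsto f(y-z)/\rho(y)$ at $y=X+Z$. The true posterior minimizes this loss, with value $H(Z\mid X+Z)$. For uniform $Z$ the two laws agree.
\end{proof}

We now choose coordinates on the simplex. Put
\[
b_k=\frac1{d+1-k}\quad(0\le k\le d),\qquad a_k=\sqrt{b_k-b_{k-1}}=\sqrt{b_kb_{k-1}}\quad(1\le k\le d),
\]
and let $a=(a_1,\dots,a_d)$ and $r=b_0/\sqrt2$. Define $v_1,\dots,v_{d+1}$ by
\[
\sqrt2\,v_i=-\sum_{k<i}a_ke_k+\frac{b_{i-1}}{a_i}e_i,
\]
omitting the last term when $i=d+1$. Then $2\ip{v_i}{v_j}=\one_{i=j}-b_0$. So $\Omega=\conv\{v_i\}$ is a regular simplex with unit edges, center $0$ and circumradius
\[
R=\sqrt{d/(2d+2)} .
\]
The chamber $T=\{x\in\Omega:\ip x{v_1}\ge\dots\ge\ip x{v_{d+1}}\}$ is the simplex on which the following $d+1$ affine functions are nonnegative:
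\[
\ell_k=\frac{x_k}{a_k}-\frac{x_{k+1}}{a_{k+1}}\quad(1\le k<d),\qquad \ell_d=\frac{x_d}{a_d},\qquad \ell_{d+1}=r-\ip ax .
\]
The first $d$ vanish on hyperplanes of symmetry of $\Omega$, and the last vanishes on a facet of $\Omega$. Note that
\begin{equation}\label{eq:path}
\ip{\nabla\ell_i}{\nabla\ell_j}<0\ \text{ if }|i-j|=1,\qquad \ip{\nabla\ell_i}{\nabla\ell_j}=0\ \text{ if }|i-j|>1 .
\end{equation}

Let $Q_t$ be the semigroup of normally reflected Brownian motion in $\Omega$. It solves $\partial_tu=\frac12\Delta u$ with Neumann boundary conditions. We use three standard facts.
\begin{itemize}
\item $Q_t$ has a positive symmetric kernel $q_t(x,x')$, continuous on $(0,\infty)\times\Omega\times\Omega$ \cite{BH}. By the eigenfunction expansion, $\partial_tq_t$ is continuous there too.
\item $Q_t$ does not increase Lipschitz constants, since in a convex domain two reflected paths driven by the same Brownian motion never move apart \cite{Tanaka}.
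\item Normally reflected Brownian motion in a simplex, started in the interior, almost surely never meets two facets at once \cite{Williams}.
\end{itemize}

\begin{defn}
For $X=\sqrt VG$, let $W$ be reflected Brownian motion in $\Omega$, started at a uniformly chosen vertex and observed at an independent time distributed as $V$. Put
\[
\kappa=(d+1)\omega,\qquad \theta_t=\omega\sum_{i=1}^{d+1}q_t(v_i,\cdot),\qquad\theta=\E\theta_V ,
\]
so that $W$ has density $\theta/\kappa$. The \emph{simplex bound} is
\[
D_d(X)=h(X)-h(W)+\ln\kappa=h(X)+\E\ln\theta(W).
\]
\end{defn}

\section{Bounds in the Gaussian Case}
\subsection{Monotone functions on the simplex}
For affine functions $\ell,\ell'$ write $\ell\wedge\ell'=\ell\,\nabla\ell'-\ell'\,\nabla\ell$. This vector field is an infinitesimal rigid motion, so differentiation along it commutes with $\Delta$.

\begin{defn}
A function $\psi$ on $\Omega$ is \emph{regular} if it is Lipschitz, invariant under the symmetries of $\Omega$, smooth in the interior, and extends smoothly by even reflection across the relative interior of each facet. The class $\K$ consists of the regular functions satisfying
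\begin{equation}\label{eq:K}
\ip{\ell_i\wedge\ell_j}{\nabla\psi}\le0\quad\text{in the interior of $T$, for all }i<j .
\end{equation}
\end{defn}

The class $\K$ is closed under positive linear combinations and under $\psi\mapsto g(\psi)$ for smooth nondecreasing $g$. For $\varepsilon<\frac12$ let $\varphi_\varepsilon$ be a smooth, radially nonincreasing probability density supported in $\{|x|\le\varepsilon\}$, and put
\[
\psi_\varepsilon(x)=\sum_i\varphi_\varepsilon(x-v_i),\qquad x\in\Omega .
\]
Then $\psi_\varepsilon\in\K$. Indeed, only the first term is nonzero on $T$. Since $\ell_j(v_1)=0$ for $j\ge2$, we have $\ip{\ell_i\wedge\ell_j}{x-v_1}=\ell_i(v_1)\ell_j(x)\ge0$ on $T$ for $i<j$. For $t>0$, continuity of the kernel gives $Q_t\psi_\varepsilon\to\theta_t$ uniformly as $\varepsilon\to0$.

\begin{lem}\label{lem:invariance}
If $\psi\in\K$ and $t>0$, then $Q_t\psi\in\K$.
\end{lem}
\begin{proof}
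Put $u_s=Q_s\psi$. By reflection and local regularity for the heat equation, each $u_s$ is regular. Also $u$ is jointly smooth, up to $s=0$, away from the faces of $\Omega$ of codimension two. Its gradient is bounded uniformly in $s$.

Let $\Xi$ be the convex cone generated by the fields $\ell_i\wedge\ell_j$ with $i<j$. Fix $k$, and let a bar denote the average of a function or field with its reflection in $\{\ell_k=0\}$. The odd part of an affine function is a multiple of $\ell_k$, so $\overline{\ell\wedge\ell'}=\bar\ell\wedge\bar\ell'$. We have $\bar\ell_k=0$. For $i\ne k$, \eqref{eq:path} gives $\bar\ell_i=\ell_i+c_i\ell_k$, where $c_i\ge0$ and $c_i=0$ unless $|i-k|=1$. Hence, for $i<j$ both different from $k$,
\[
\overline{\ell_i\wedge\ell_j}=\ell_i\wedge\ell_j+c_i\,\ell_k\wedge\ell_j+c_j\,\ell_i\wedge\ell_k .
\]
Here $c_i>0$ forces $k<j$, and $c_j>0$ forces $i<k$. Thus $\xi\in\Xi$ implies $\bar\xi\in\Xi$. On $\{\ell_k=0\}$ the vector $\bar\xi$ is the tangential part of $\xi$. Averaging does not increase the Hilbert--Schmidt norm of the constant matrix $D\xi$.

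Fix $\xi\in\Xi$, and let $Y_s$ be reflected Brownian motion in $T$ started at an interior point $x$. It never meets two facets at once. So in $[0,t]$ there are only finitely many times at which it hits a facet other than the one last visited. Start with $\xi_0=\xi$, and at each such time replace the current field by its average with respect to the new facet. This defines an adapted process $\xi_s\in\Xi$. Put
\[
N_s=\ip{\xi_s(Y_s)}{\nabla u_{t-s}(Y_s)} .
\]
The replacements do not change $N_s$, because $\nabla u$ is tangent to each facet of $T$. Between replacements, $\ip{\xi_s}{\nabla u}$ solves the heat equation and is even across the only facet being visited. By It\^o's formula $N$ is a local martingale.

In the same way, $|\xi_s(Y_s)|^2$ has no boundary term, jumps only downwards, and has drift $\|D\xi_s\|^2\le\|D\xi\|^2$. Along a localizing sequence its expectation is therefore at most $|\xi(x)|^2+t\|D\xi\|^2$. Thus the stopped values of $N$ are bounded in $L^2$, and
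\[
\ip{\xi(x)}{\nabla u_t(x)}=\E\ip{\xi_t(Y_t)}{\nabla\psi(Y_t)}\le0 .\qedhere
\]
\end{proof}

Each $x\in T$ can be written as $x_k=\tau_ka_k$ with $\tau_1\ge\dots\ge\tau_d\ge0$. The \emph{blocks} of $x$ are the maximal intervals of indices on which $\tau_k$ is constant and positive. They partition $\{1,\dots,j\}$, where $j$ is the number of nonzero coordinates. For a block $B$, let $x_B$ be the projection of $x$ onto the coordinates in $B$, and let $\partial_B$ be the derivative in the direction $x_B/|x_B|$.

\begin{lem}\label{lem:local}
Let $\psi\in\K$, and let $x\in T$ satisfy $\ell_{d+1}(x)>0$ or $x_d>0$. Put $w_*=\partial_d\psi/x_d$, interpreted as $\partial_d^2\psi$ if $x_d=0$. Then $\nabla\psi(x)=\sum_Bw_Bx_B$ for some numbers $w_B\ge w_*$, and
\begin{gather}
rw_*+\sum_B(w_B-w_*)\ip a{x_B}\ge0,\label{eq:first}\\
\Delta\psi(x)\ge\sum_B\big(\partial_B^2\psi+(|B|-1)w_B\big)+(d-j)w_* .\label{eq:second}
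\end{gather}
In particular $\Delta\psi(0)\ge0$.
\end{lem}
\begin{proof}
The point $x$ is interior to $\Omega$ or to one of its facets, so $\psi$ is smooth there. Since $\psi$ is even in $x_d$, the quantity $w_*$ is continuous near $x$. If $k\le d$ and $\ell_k(x)=0$, symmetry gives $\ip{\nabla\ell_k}{\nabla\psi}=0$ at $x$. This yields the form of the gradient.

Summing \eqref{eq:K} over the pairs $(k,l)$ with $k<l\le d$ gives
\begin{equation}\label{eq:rot}
x_k\,\partial_{k+1}\psi-x_{k+1}\,\partial_k\psi\le0 .
\end{equation}
So $\partial_k\psi/x_k$ is nonincreasing in $k$ in the interior of $T$, and $w_B\ge w_*$ by continuity. The pair $(d,d+1)$ gives $\ip a{\nabla\psi}+\ell_{d+1}w_*\ge0$, which is \eqref{eq:first}.

Equality holds in \eqref{eq:rot} on the facet $\{\ell_k=0\}$. Hence the second angular derivative of $\psi$ in the $(x_k,x_{k+1})$ plane is nonnegative on that facet. Equivalently, the second derivative in the unit normal direction is at least $\partial_k\psi/x_k$.

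The vectors $\nabla\ell_k$ with $k,k+1\in B$ span the orthogonal complement of $x_B$ in $\R^B$. The corresponding reflections fix $x$ and act irreducibly on this space. So the Hessian restricted to it is scalar, and the scalar is at least $w_B$ by the preceding paragraph. Likewise the Hessian restricted to the last $d-j$ coordinates is the scalar $w_*$. Taking the trace proves \eqref{eq:second}. At $x=0$ the two inequalities give $\Delta\psi(0)\ge dw_*\ge0$.
\end{proof}

\subsection{Folding space into the simplex}
Call a nonempty finite separated set $C$ \emph{generic} if no affinely independent subset has circumradius exactly $R$. For any nonempty finite separated $C$, the dilate $sC$ is generic for all but finitely many $s\ge1$. Until Theorem \ref{thm:main}, $C$ is generic.

A \emph{hole} is a point of $\mathcal H=\{o:\dist(o,C)\ge R\}$. For a hole $o$ let $S_o=\{z\in C:|z-o|=R\}$, and put $p_z=\sqrt2(z-o)$ for $z\in S_o$. Separation gives
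\begin{equation}\label{eq:gram}
\ip{p_z}{p_{z'}}\le\one_{z=z'}-b_0 .
\end{equation}
Write $p(\alpha)=\sum_z\alpha_zp_z$, and let $\alpha_\pm$ be the positive and negative parts of a coefficient vector $\alpha$.

The vectors $p_z$ are linearly independent. Indeed, $p(\alpha)=0$ implies $|p(\alpha_\pm)|^2=\ip{p(\alpha_+)}{p(\alpha_-)}\le0$. If $\alpha\neq0$ this puts $o$ in $\conv S_o$, contradicting genericity by Carath\'eodory's theorem. In particular $|S_o|\le d$.

\begin{lem}\label{lem:cover}
Every $y\in\R^d$ lies in $\conv(\{o\}\cup S_o)$ for some hole $o$. If two different holes $o,o'$ have this property, then $y\in\conv(S_o\cap S_{o'})$.
\end{lem}
\begin{proof}
For any points $z_1,\dots,z_{d+1}$ and $o$,
\begin{equation}\label{eq:blich}
\sum_{i<l}|z_i-z_l|^2\le(d+1)\sum_i|z_i-o|^2 .
\end{equation}
So a sphere of radius less than $R$ carries at most $d$ points of $C$.

The function $o\mapsto\min\{R^2,\dist(o,C)^2\}-|o-y|^2$ is the minimum of a concave quadratic with gradient $2(y-o)$ and of affine functions with gradients $2(y-z)$. Its maximizers form a compact convex set. Let $o$ be an extreme point of this set. Then $0$ is a convex combination of the active gradients at $o$. If $\dist(o,C)<R$, then $y$ lies in the convex hull of the at most $d$ points nearest to $o$. The function is then constant near $o$ along a line orthogonal to their affine hull, contradicting extremality. Hence $o$ is a hole and $y\in\conv(\{o\}\cup S_o)$.

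For the second claim, the affine function $|\cdot-o'|^2-|\cdot-o|^2$ is positive at $o$ and nonnegative on $S_o$. It is negative at $o'$ and nonpositive on $S_{o'}$. It therefore vanishes at $y$, and at every point having positive weight in the representation of $y$.
\end{proof}

We now define the folding map. Given $y$, choose $o$ as in the lemma and put $\eta=y-o$. Thus $\eta=p(\alpha^0)$ with $\alpha^0\ge0$. Let $S$ be the support of $\alpha^0$. For $I\subset S_o$ and $0\le k\le d$ put
\[
F(\alpha)=|\eta|^2-|\eta-p(\alpha)|^2,\qquad M(I)=\max_{\alpha\ge0,\ \operatorname{supp}\alpha\subset I}F(\alpha),\qquad M_k=\max_{|I|\le k}M(I).
\]
So $M(I)$ is the squared length of the projection of $\eta$ onto the cone generated by $(p_z)_{z\in I}$. By \eqref{eq:gram} we have $|p(\beta_+)|\le|p(\beta)|$ for every $\beta$. Replacing $\alpha$ by $\min(\alpha,\alpha^0)$ therefore does not decrease $F$, and
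\begin{equation}\label{eq:support}
M(I)=M(I\cap S).
\end{equation}
Let $\tau_k^2$ be the slope on $[b_{k-1},b_k]$ of the least concave majorant of the points $(b_k,M_k)$, with $\tau_1\ge\dots\ge\tau_d\ge0$. Define
\[
\Phi(y)=(\tau_1a_1,\dots,\tau_da_d).
\]

If $o'$ is a second choice of hole, the reflection exchanging $o$ and $o'$ fixes $y$ and $S$. So $\Phi$ is well defined. It is also continuous. Indeed, any sequence $y_n\to y$ has a subsequence along which the sets $S_n$ are constant and the holes $o_n$ converge to a valid choice for $y$. The numbers $M_k$ then converge, by linear independence and \eqref{eq:support}.

Clearly $\Phi=0$ on $\mathcal H$. If $y\in C$, then $|y-o|\ge R$ forces $S=\{y\}$, so $\Phi(y)=Re_1=v_1$.

Let $\pi_I$ be the orthogonal projection onto the span of $(p_z)_{z\in I}$. Let $\nu$ be the vector in the range of $\pi_S$ with $\ip\nu{p_z}=b_0$, that is $\ip\nu{z-o}=r$, for all $z\in S$.

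\begin{lem}\label{lem:chain}
Let $x=\Phi(y)$. If $k$ is the last index of a block of $x$, there is exactly one set $I_k$ with $|I_k|\le k$ and $M(I_k)=M_k$, and it has $k$ elements. These sets increase with $k$, and the largest is $S$. Put $I_0=\emptyset$, and for a block $B=\{k'+1,\dots,k\}$ put $\eta_B=\pi_{I_k}\eta-\pi_{I_{k'}}\eta$. Then
\begin{equation}\label{eq:chain}
\eta=\sum_B\eta_B,\qquad|\eta_B|=|x_B|,\qquad\ip\nu{\eta_B}\ge\ip a{x_B}.
\end{equation}
In particular $\ip ax\le\ip\nu\eta\le r$, so $x\in T$.
\end{lem}
\begin{proof}
Write $b_I=b_{|I|}$, so that $b_I-b_J=|I\setminus J|\,b_Ib_J$ for $J\subset I$. Let
\[
[\alpha,\beta]=\sum_z\alpha_z\beta_z-b_0\sum_z\alpha_z\sum_z\beta_z .
\]
By \eqref{eq:gram}, $\ip{p(\alpha)}{p(\beta)}\le[\alpha,\beta]$ whenever $\alpha,\beta\ge0$. For $J\subset I$ with $m=|I\setminus J|$, define $c=c_{J,I}=\one_{I\setminus J}+mb_J\one_J$. Direct calculation gives
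\begin{equation}\label{eq:c}
b_0\sum_zc_z=mb_J,\qquad[c,c]=\frac{mb_J}{b_I},\qquad b_I\one_I=b_J\one_J+b_Ic,\qquad
[c,\one_{\{z\}}]=\begin{cases}0,&z\in J,\\-mb_J,&z\notin I.\end{cases}
\end{equation}
For $\tau>0$ call $I$ \emph{$\tau$-optimal} if it maximizes $G_\tau(I)=M(I)-\tau^2b_I$.

\emph{Step 1: if $I$ is $\tau$-optimal, then $M(I)=|\pi_I\eta|^2$ and $\pi_I\eta=p(\alpha)$ with $\alpha\ge\tau b_I\one_I$.}
We may assume $I\neq\emptyset$. Let $\alpha$ attain $M(I)$. It is positive on $I$, since otherwise deleting a point would increase $G_\tau$. Hence $p(\alpha)=\pi_I\eta$, and
\begin{equation}\label{eq:stat}
F(\alpha+\beta)=M(I)-|p(\beta)|^2\quad\text{for all $\beta$ supported in $I$}.
\end{equation}
Let $z\in I$ minimize $\alpha_z$, and take $J=I\setminus\{z\}$ and $c=c_{J,I}$. Since $b_J\le1$, the vector $\alpha-\alpha_zc$ is nonnegative and supported in $J$. Therefore
\[
\tau^2b_Ib_J\le M(I)-M(J)\le\alpha_z^2[c,c]=\alpha_z^2b_J/b_I ,
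\]
as required.

\emph{Step 2: if $I$ is $\tau$-optimal, $I'$ is $\tau'$-optimal and $\tau>\tau'$, then $I\subset I'$.}
Rescaling $\eta$ for this step, assume $\tau'=1$. Put $J=I\cap I'$, $L=I\cup I'$, $m=|I\setminus J|$, $m'=|I'\setminus J|$, $c=c_{J,I}$ and $c'=c_{J,I'}$. By Step 1 the optimal coefficients are $\alpha=b_I\one_I+\beta$ and $\alpha'=b_{I'}\one_{I'}+\beta'$ with $\beta,\beta'\ge0$. Define the nonnegative vectors
\[
\lambda=b_J\one_J+\min(\beta,\beta'),\qquad s=b_Lc+(\beta-\beta')_+,\qquad s'=b_Lc'+(\beta'-\beta)_+ .
\]
By \eqref{eq:c} we have $\lambda+s=\alpha+(b_L-b_I)c$ and $\lambda+s'=\alpha'+(b_L-b_{I'})c'$. Also $[s,s']\le b_L^2[c,c']=-mm'b_Jb_L^2$, since the other three terms in the expansion are nonpositive. Now $\lambda$ is supported in $J$, $\lambda+s+s'$ is supported in $L$, and
\[
F(\lambda+s+s')+F(\lambda)=F(\lambda+s)+F(\lambda+s')-2\ip{p(s)}{p(s')} .
\]
Together with \eqref{eq:stat} this gives
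\begin{align*}
M(L)+M(J)-M(I)-M(I')&\ge2mm'b_Jb_L^2-(b_L-b_I)^2\frac{mb_J}{b_I}-(b_L-b_{I'})^2\frac{m'b_J}{b_{I'}}\\
&=mm'b_Jb_L(b_I+b_{I'})=b_L+b_J-b_I-b_{I'} .
\end{align*}
Since $G_1(L)\le G_1(I')$, it follows that $G_1(J)\ge G_1(I)$. If $J\ne I$, then $\tau>1$ gives $G_\tau(J)>G_\tau(I)$, a contradiction.

\emph{Step 3: for $z\in S$ and $J\subset S\setminus\{z\}$, we have $\ip\nu{p_z-\pi_Jp_z}\ge b_J$.}
Let $c=c_{J,J\cup\{z\}}$, and write $p_z-\pi_Jp_z=p(c)+p(\beta)$ with $\beta$ supported in $J$. For $z'\in J$, \eqref{eq:c} gives $\ip{p(\beta)}{p_{z'}}=-\ip{p(c)}{p_{z'}}\ge0$. Thus $0\le\ip{p(\beta)}{p(\beta_-)}\le-|p(\beta_-)|^2$, so $\beta\ge0$. The inner product with $\nu$ is therefore at least $b_0\sum_{z'}c_{z'}=b_J$.

\emph{Step 4.} Let $k$ end a block, and set $\tau_{d+1}=0$. For $\tau_{k+1}<\tau<\tau_k$, the quantity $M_l-\tau^2b_l$ is maximal only at $l=k$. So a set with $|I|\le k$ and $M(I)=M_k$ has $k$ elements and is $\tau$-optimal for all these $\tau$, hence also for $\tau=\tau_k$. Step 2 gives uniqueness and nesting. Since $M_l=|\eta|^2$ exactly when $l\ge|S|$, the largest set is $S$.

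For $B=\{k'+1,\dots,k\}$, Step 1 gives $|\eta_B|^2=M_k-M_{k'}=\tau_k^2(b_k-b_{k'})=|x_B|^2$. It also shows that $\eta_B$ is a combination of the vectors $p_z-\pi_{I_{k'}}p_z$, $z\in I_k\setminus I_{k'}$, with coefficients at least $\tau_kb_k$. By Step 3,
\[
\ip\nu{\eta_B}\ge(k-k')\tau_kb_kb_{k'}=\tau_k(b_k-b_{k'})=\ip a{x_B}.\qedhere
\]
\end{proof}

\subsection{Comparison of heat flows}
\begin{prop}\label{prop:laplace}
The map $\Phi:\R^d\to T$ is $1$-Lipschitz. If $\psi\in\K$ has bounded Laplacian, then
\[
\Delta(\psi\circ\Phi)\le\big((\Delta\psi)\circ\Phi\big)\one_{\R^d\setminus\mathcal H}
\]
in the sense of distributions.
\end{prop}
\begin{proof}
Put $U=\psi\circ\Phi$. Let $\mathcal A$ be the union of the finitely many simplices $\conv S_o$, each of dimension less than $d$. Suppose that $y\notin\mathcal A$, or that $y$ is in the relative interior of one of these simplices of dimension $d-1$. In the first case $\ip\nu\eta<r$, and in the second $|S|=d$. Either way Lemma \ref{lem:local} applies at $x=\Phi(y)$. Define $\Gamma=\sum_Bw_B\eta_B$. By \eqref{eq:chain} and \eqref{eq:first},
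\begin{equation}\label{eq:flux}
\ip\nu\Gamma+(r-\ip\nu\eta)w_*=rw_*+\sum_B(w_B-w_*)\ip\nu{\eta_B}\ge0 .
\end{equation}
The \emph{type} of $y$ is its chain of sets $I_k$. There are finitely many types, each occupying a semialgebraic set. Let $\mathcal O$ be the open set of points outside $\mathcal A$ near which the type is constant. Its complement is semialgebraic of dimension less than $d$.

\emph{Points of $\mathcal O$.} If $S=\emptyset$, then $y$ is a hole and $U$ is constant near $y$. Otherwise let $j=|S|$, let $E$ be the affine hull of $S\cup\{o\}$, and let $\zeta$ denote distance to the affine hull of $S$. For $y'$ near $y$, the hole of $y'$ is at distance $R$ from all of $S$, and lies in the half-flat through $y'$ bounded by the affine hull of $S$. This determines it. So near $y$ the map $\Phi$ is invariant under rotations about the affine hull of $S$.

On $E$ near $y$, the coordinates of $\Phi$ in a block $B$ equal $|\eta_B|$ times a fixed unit vector, and the $\eta_B$ are the projections of $\eta$ onto fixed orthogonal subspaces of dimensions $|B|$. Hence $\Phi$ is smooth and $1$-Lipschitz near $y$, $\nabla U=\Gamma$, and
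\[
\Delta U=\sum_B\big(\partial_B^2\psi+(|B|-1)w_B\big)+(d-j)\frac{\partial_\zeta U}\zeta .
\]
On $E$ we have $\zeta=(r-\ip\nu\eta)/|\nu|$ near $y$, so \eqref{eq:flux} says that $\partial_\zeta U/\zeta\le w_*$. By \eqref{eq:second}, $\Delta U(y)\le\Delta\psi(x)$.

A generic segment has only finitely many points outside $\mathcal O$, and $\Phi$ is continuous. It follows that $\Phi$ is $1$-Lipschitz on $\R^d$.

\emph{Interfaces.} Let $y$ be as in the first paragraph, and let $y_n\to y$ in $\mathcal O$. Pass to a subsequence of constant type whose holes converge to $o$. By the uniqueness in Lemma \ref{lem:chain}, every set in the chain of $y$ belongs to the chain of $y_n$. Thus the blocks of $\Phi(y_n)$ subdivide those of $x$, apart from extra blocks on which $x$ vanishes. Within a block $B$ of $x$, all the ratios $\partial_k\psi/x_k$ converge to $w_B$. The contribution of the extra blocks tends to zero, because $\partial_k\psi(x)=0$ when $x_k=0$. Hence $\nabla U(y_n)$ converges to the vector $\Gamma$ computed from $y$ and $o$.

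Outside $\mathcal A$ the hole is unique, so $\nabla U$ extends continuously there. At a relative interior point of a $(d-1)$-simplex $\conv S$ of $\mathcal A$, approach from a given side yields the hole on that side. The outward normal of that side is $\nu/|\nu|$. Since $\ip\nu\eta=r$, \eqref{eq:flux} shows that the outward derivative of $U$ is nonnegative on each side.

\emph{Conclusion.} Choose a closed semialgebraic set $\Sigma$ of dimension at most $d-2$, containing the faces of $\mathcal A$ of dimension at most $d-2$, outside which $\R^d\setminus\mathcal O$ is a smooth hypersurface. Take a test function $\chi\ge0$ vanishing near $\Sigma$, and apply Green's formula on each side of the hypersurface. The boundary terms cancel outside $\mathcal A$ and are nonpositive on $\mathcal A$, so
\[
-\int\ip{\nabla U}{\nabla\chi}\le\int_{\R^d\setminus\mathcal H}\chi\cdot(\Delta\psi)\circ\Phi .
\]
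A general test function can be cut off within distance $\varepsilon$ of $\Sigma$. That neighborhood has locally volume $O(\varepsilon^2)$ and $\nabla U$ is bounded, so the error is $O(\varepsilon)$.
\end{proof}

\begin{prop}\label{prop:heat}
Let $\psi\in\K$ and $\mu(s)=\partial_sQ_s\psi(0)$. Then $\mu\ge0$, and for all $t>0$,
\[
(Q_t\psi)\circ\Phi-\gamma_t*(\psi\circ\Phi)\ \ge\ \int_0^t\mu(s)\,\gamma_{t-s}*\one_{\mathcal H}\,ds .
\]
\end{prop}
\begin{proof}
For $s>0$ the function $Q_s\psi$ belongs to $\K$ by Lemma \ref{lem:invariance}, and its Laplacian $2\partial_sQ_s\psi$ is bounded. Lemma \ref{lem:local} gives $\mu\ge0$. By Proposition \ref{prop:laplace}, the bounded function $U_s=(Q_s\psi)\circ\Phi$ satisfies $(\partial_s-\frac12\Delta)U_s\ge\mu(s)\one_{\mathcal H}$. Hence $\partial_s(\gamma_{t-s}*U_s)\ge\mu(s)\,\gamma_{t-s}*\one_{\mathcal H}$. Integrate over $0<s<t$.
\end{proof}

\begin{thm}\label{thm:main}
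Let $d\ge1$, let $Z$ take values in any separated set $C\subset\R^d$, and let $X$ be an independent Gaussian scale mixture, with $H(Z)$ and $h(X)$ finite. Then
\[
0\le\delta(X,Z)\le D_d(X).
\]
If $X\sim\mathcal N(0,tI_d)$, then with $c_t=2^{-d/2}\theta_t(0)/\max\theta_t>0$,
\begin{equation}\label{eq:remainder}
\delta(X,Z)\le D_d(X)-c_t\,P\big(\dist(X+Z,C)>R\big).
\end{equation}
\end{thm}
\begin{proof}
We show that for each $z\in C$ and each bounded smooth nondecreasing $g$,
\begin{equation}\label{eq:dom}
\E g\big(\rho(z+X)\big)\le\E g\big(\theta(W)\big).
\end{equation}
This stochastic domination gives $\E\ln\rho(z+X)\le\E\ln\theta(W)$, and Lemma \ref{lem:general} then proves the first assertion.

Suppose first that $C$ is generic and that $V$ takes finitely many values. Since $\Phi$ is $1$-Lipschitz and maps $C$ to $v_1$, we have $\sum_{z'\in C}\varphi_\varepsilon(\cdot-z')\le\psi_\varepsilon\circ\Phi$. Apply Proposition \ref{prop:heat} to $\psi_\varepsilon$, average over $t=V$, and let $\varepsilon\to0$. This yields
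\begin{equation}\label{eq:point}
\rho\le\theta\circ\Phi .
\end{equation}
Next apply the proposition at the point $z$ to $g(\E Q_V\psi_\varepsilon)\in\K$. Averaging and letting $\varepsilon\to0$ again gives
\begin{equation}\label{eq:again}
\E g\big(\theta(\Phi(z+X))\big)\le\E\big[Q_V(g\circ\theta)(v_1)\big]=\E g\big(\theta(W)\big).
\end{equation}
Together these prove \eqref{eq:dom}.

For general $C$, translate so that $z=0$ and take generic sets $C_n=s_n(C\cap\{|y|\le n\})$ with $s_n\downarrow1$. Their functions $\rho_n$ converge pointwise to $\rho$, so \eqref{eq:dom} persists. For general $V$, take finitely valued $V_n\to V$. The corresponding densities $f$ and $\theta/\kappa$ converge in $L^1$, and by separation the corresponding functions $\rho$ converge locally in $L^1$. Both random variables in \eqref{eq:dom} therefore converge in law.

Finally let $V=t$ and let $C$ be generic. We have $\psi_\varepsilon(0)=0$, and $\gamma_{2t-s}\ge2^{-d/2}\gamma_t$ for $0<s<t$. Convolving Proposition \ref{prop:heat} for $\psi_\varepsilon$ with $\gamma_t$ and letting $\varepsilon\to0$ gives
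\[
\E\big[(\theta_t\circ\Phi-\rho)(z+X)\big]\ge2^{-d/2}\theta_t(0)\,P(z+X\in\mathcal H).
\]
By \eqref{eq:point}, $\ln(\theta_t\circ\Phi)-\ln\rho\ge(\theta_t\circ\Phi-\rho)/\max\theta_t$. Since $\theta_t$ is positive and continuous, \eqref{eq:again} holds with $g=\ln$. Hence
\[
\E\ln\frac{\rho(z+X)}{f(X)}+c_t\,P\big(\dist(z+X,C)>R\big)\le D_d(X).
\]
Fatou's lemma along the sets $C_n$ extends this to every separated $C$. Averaging over $z$ and using Lemma \ref{lem:general} gives \eqref{eq:remainder}.
\end{proof}

\begin{rmk}
Take $X$ Gaussian and $Z$ uniform on the points of a separated set inside a ball $B_L$ of radius $L$. Then $h(X+Z)\le\ln\vol B_L+o(1)$ as $L\to\infty$. So by the theorem the set has at most $\kappa e^{-h(W)}$ points per unit volume. As $t\to\infty$ this tends to $\kappa/\vol\Omega$, which is Rogers' bound.

For comparison, dithering with a ball of radius $\frac12$ gives $\delta\le h(X)-\ln\vol B_{1/2}+o(1)$ as $t\to\infty$. In this limit the theorem is better by the logarithm of the reciprocal of Rogers' packing density, which is $\frac d2\ln2-O(\ln d)$, or about half a bit per dimension.
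\end{rmk}

\section{Sharpness of Bounds}
Let $\Lambda=\Z$ if $d=1$, and let $\Lambda$ be the hexagonal lattice with minimum distance one if $d=2$. The density of $X\bmod\Lambda$, with respect to Lebesgue measure on $\R^d/\Lambda$, is $f_\Lambda=\sum_{v\in\Lambda}f(\cdot-v)$. Suprema below are over all $Z$ of finite entropy with separated support.

\begin{thm}\label{thm:sharp}
For $d\in\{1,2\}$ and every Gaussian scale mixture $X$ of finite entropy,
\[
\sup_Z\delta(X,Z)=D_d(X)=h(X)-h(X\bmod\Lambda).
\]
The supremum is approached by the uniform distributions on $\Lambda\cap B_n$ as $n\to\infty$.
\end{thm}
\begin{proof}
Place $\Omega$ with its vertices in $\Lambda$. The reflections in its facets preserve $\Lambda$ and generate a tiling. By the method of images, $\theta$ is the restriction of $f_\Lambda$ to $\Omega$. A fundamental domain of $\Lambda$ consists of $1/\kappa$ tiles, since $\kappa=1$ for $d=1$ and $\kappa=\frac12$ for $d=2$. Thus
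\[
\E\ln\theta(W)=\int_{\R^d/\Lambda}f_\Lambda\ln f_\Lambda=\E\ln f_\Lambda(X),
\]
which identifies $D_d(X)$.

Let $Z_n$ be uniform on $\Lambda\cap B_n$, and fix $L$. The equality case of Lemma \ref{lem:general}, whose integrand is nonnegative, gives
\[
\delta(X,Z_n)\ge P(|Z_n|\le n-L)\ \E\ln\frac{\sum_{v\in\Lambda\cap B_L}f(X-v)}{f(X)} .
\]
Let $n\to\infty$ and then $L\to\infty$. By monotone convergence the right side tends to $D_d(X)$. Theorem \ref{thm:main} supplies the matching upper bound.
\end{proof}

The remainder in \eqref{eq:remainder} shows that, for Gaussian noise, the bound can be approached only near a tiling by regular simplices.

\begin{thm}\label{thm:rigid}
Let $X\sim\mathcal N(0,tI_d)$ with $t>0$ fixed.
\begin{enumerate}
\item Let $d=2$, let $Z_n$ take values in separated sets $C_n$, and suppose that $\delta(X,Z_n)\to D_2(X)$. Fix $L,\varepsilon>0$. With probability tending to one, there is a rotation $\Lambda'$ of $\Lambda$ such that every point in $B_L$ of either of the sets $C_n-Z_n$ and $\Lambda'$ is within $\varepsilon$ of the other set.
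\item If $d\ge3$, then $\sup_Z\delta(X,Z)<D_d(X)$.
\end{enumerate}
\end{thm}
\begin{proof}
The separated sets containing $0$ form a compact space under local convergence. On this space $\Psi(C)=P(\dist(X,C)>R)$ is lower semicontinuous, and \eqref{eq:remainder} reads
\[
D_d(X)-\delta(X,Z)\ge c_t\,\E\Psi(C-Z).
\]
If $\Psi(C)=0$, then every point of $\R^d$ is within $R$ of $C$. Each Delaunay cell of $C$ then has circumradius at most $R$, and by \eqref{eq:blich} it is a regular simplex with unit edges. These cells tile space face to face.

For $d=2$ this forces $C$ to be a rotation of $\Lambda$. So $\Psi$ has a positive minimum outside any open neighborhood of the set of rotations of $\Lambda$, and Markov's inequality gives the first claim. For $d\ge3$ there is no such tiling, because the dihedral angle $\arccos(1/d)$ lies strictly between $2\pi/6$ and $2\pi/4$ and differs from $2\pi/5$. Hence $\min\Psi>0$.
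\end{proof}

\section{Conclusion}
For separated inputs and isotropic Gaussian noise, or scale mixtures of it, the deficit in the mixed entropy inequality is bounded in every dimension by a quantity computed from one regular simplex. On the line and in the plane the simplex tiles space, and the bound is the exact worst case at every noise level. In higher dimensions it is an entropic form of Rogers' bound, and for Gaussian noise it is strictly larger than the worst case.

\section{Future Work}
We have not determined the exact worst case for $d\ge3$. It is natural to ask whether $E_8$ and the Leech lattice give it at every noise level in dimensions $8$ and $24$. Our proof relies on the heat equation, so it also leaves open whether \eqref{eq:plane} holds for every rotationally invariant log-concave noise.

\end{document}
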